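\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{conditionA}{Condition}
\renewcommand{\theconditionA}{A}
\newtheorem{conditionC}{Condition}
\renewcommand{\theconditionC}{C\arabic{conditionC}}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\ep}{\varepsilon}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Error Rate of Transport Quasi-Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
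\maketitle

\begin{abstract}
Transport quasi-Monte Carlo estimates an expectation by passing a scrambled net
through a normalizing flow. S.~Liu proved that the resulting integrand obeys
Owen's boundary growth condition, so that the root mean square error is
$O(n^{-1+\ep})$ for every $\ep>0$. We give a short proof of both assertions. The
first holds because each layer of the flow preserves an algebra of slowly
growing functions on $\R^d$. For the second, which the original proof quotes
from earlier work, we write the integrand as a superposition of indicators of
boxes and apply Minkowski's inequality. The argument needs no Fa\`a di Bruno
formula, no truncation or extension of the integrand, and no variance theory for
scrambled nets. It also removes a log-concavity hypothesis and gives the same
rate for every moment of the error.
\end{abstract}

\section{Introduction}

Randomized quasi-Monte Carlo (RQMC) integrates a function of bounded variation
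on the unit cube with error $O(n^{-1+\ep})$, compared with $O(n^{-1/2})$ for
independent sampling. Most expectations in statistics, however, are taken over
$\R^d$, and moving them to the cube usually makes the integrand unbounded.
Transport QMC, introduced by S.~Liu~\cite{liu}, makes this move with a trained
map $\tau$, built from a quantile transformation followed by alternating linear
and elementwise maps. The main theorem of~\cite{liu} says that $f\circ\tau$
satisfies the boundary growth condition of Owen~\cite{owen06} whenever $f$ and
the pieces of $\tau$ grow slowly, and that scrambled nets therefore have root
mean square error (RMSE) $O(n^{-1+\ep})$.

The proof in~\cite{liu} has two stages. The first follows a point of the cube
forward through the flow. One induction, which uses log-concavity, controls the
tails of $\tau$. Another, which uses the multivariate Fa\`a di Bruno formula,
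controls the singular mixed derivatives of $\tau$. That formula is then applied
again to bring in $f$. The second stage passes from the growth condition to the
RMSE by quoting He, Zheng and Wang~\cite[Theorem~3.1]{hzw}. Their result builds
on Owen's bound for the mean absolute error~\cite{owen06}. One replaces the
integrand near the boundary by a low-variation extension, estimates both the
Hardy--Krause variation of the extension and the size of the remainder, and
treats the remainder by comparing the scrambled net variance with the Monte
Carlo variance. Recent work on flow matching~\cite{zengchen} and diffusion
models~\cite{chenyu} keeps this two-stage plan.

There are other routes to the second stage. Y.~Liu~\cite{yliu} estimates the
Walsh and Fourier coefficients of the integrand. Ouyang, Wang and He~\cite{owh}
treat Gaussian integrals by a smoothed projection onto a bounded set, which
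accommodates general randomizations. Closest to our conclusions are the results
of Du and He~\cite{duhe}, who work with growth classes on $\R^d$ and obtain $L^p$
rates under sub-Gaussian tail conditions, including for composed transport maps.
Their analysis uses a smooth radial cutoff, the Fa\`a di Bruno formula, and a
cutoff radius tuned to $n$.

The first contribution of this paper is a direct proof of the second stage. The
RQMC error for the indicator of a box is at most the discrepancy, and its mean
absolute value is at most twice the volume of the box. Together these two facts
produce a small positive power of the volume, which is exactly what is needed to
make the boundary singularities integrable. The integrand is never modified.

The second contribution is to shorten the first stage by composing from the
other end. We absorb the layers into $f$ one at a time and apply the quantile
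transformation last. No singularity appears until that final step, and the
first-order chain rule suffices.

Section~\ref{sec: background} fixes notation and states the two textbook
properties of scrambled nets that we use. Nothing else is taken from QMC theory,
and no result of~\cite{liu} is used. Section~\ref{sec: theory} contains the whole
proof. Section~\ref{sec: practical} comments on its scope in applications.

\section{Background}
\label{sec: background}

\subsection{QMC and RQMC}

Given random points $\bfu_1,\ldots,\bfu_n$ and an integrand $h:(0,1)^d\to\R$,
write
\begin{align*}
  \mu=\int_{(0,1)^d}h(\bfu)\rd\bfu,\qquad
  \hat\mu_n=\frac1n\sum_{i=1}^n h(\bfu_i).
\end{align*}
For a random variable $X$ let $\|X\|_p=(\E|X|^p)^{1/p}$, so that the RMSE is
$\|\hat\mu_n-\mu\|_2$. A \emph{box} is a set
$R=\prod_j[\alpha_j,\beta_j)\subseteq[0,1)^d$. Its volume is $|R|$, and its local
discrepancy is
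\begin{align*}
  \Delta(R)=\frac1n\sum_{i=1}^n\Ind{\bfu_i\in R}-|R|.
\end{align*}
We speak of \emph{RQMC points} when the following two properties hold.
\begin{itemize}
  \item[(P1)] Each $\bfu_i$ is uniformly distributed on $(0,1)^d$.
  \item[(P2)] Almost surely $|\Delta(R)|\leq D_n$ for all boxes $R$, where $D_n$
  is nonrandom and $D_n=O(n^{-1}(\log n)^d)$.
\end{itemize}
Scrambled $(t,m,d)$-nets in base $b$, with $n=b^m$ and $t,d,b$ fixed, have both
properties. Indeed, scrambling makes each point uniform and almost surely
preserves the net property~\cite[Propositions~1 and~2]{owen95}, and all nets with
these parameters obey a common discrepancy bound
$O(n^{-1}(\log n)^{d-1})$~\cite[Theorem~4.10 and Proposition~2.4]{nied}.

\subsection{Transport map}

The maps of~\cite{liu} have the form
\begin{align}\label{equ: tau}
  \tau=\tau^K\circ\cdots\circ\tau^1\circ G,\qquad \tau^k(\bfx)=T^k(L^k\bfx).
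\end{align}
The base transformation $G(\bfu)=(G(u_1),\ldots,G(u_d))$ applies the inverse
$G=F^{-1}$ of a distribution function to each coordinate. In the $k$-th layer,
$L^k$ is a $d\times d$ matrix and $T^k(\bfy)=(T^k_1(y_1),\ldots,T^k_d(y_d))$. We
keep the convention under which the hypotheses are stated
in~\cite[Section~4.2]{liu}: shifts and row scalings are counted as part of $T^k$,
so that
\begin{align}\label{equ: rows}
  \sum_{j=1}^d|L^k_{ij}|=1\quad\text{for all } i,k.
\end{align}
The transport QMC estimator for $f:\R^d\to\R$ is $\hat\mu_n$ with
$h=f\circ\tau$.

\section{Theoretical analysis}
\label{sec: theory}

The proof consists of two implications,
\begin{align*}
  \boxed{\text{Conditions \ref{cond: base}--\ref{cond: f} on }G,\,T^k_i,\,f}
  \;\Longrightarrow\;
  \boxed{\text{Condition \ref{cond: growth} on }f\circ\tau}
  \;\Longrightarrow\;
  \boxed{\text{error }O(n^{-1+\ep})}\,.
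\end{align*}
We prove the right one in Section~\ref{sec: growth}, state the conditions in
Section~\ref{sec: conditions}, and prove the left one in Section~\ref{sec: rate}.

\subsection{Boundary growth condition}
\label{sec: growth}

Put $\rho(u)=\min(u,1-u)$. For $v\subseteq1{:}d=\{1,\ldots,d\}$, the operator
$\partial^v$ differentiates once in each variable indexed by $v$, and
$\partial^\emptyset h=h$.

\begin{conditionA}[Boundary growth~\cite{owen06}]\label{cond: growth}
The derivatives $\partial^vh$ exist, and for every $B>0$ there is a constant $C$
with
\begin{align}\label{equ: growth}
  |\partial^vh(\bfu)|\leq C\prod_{j=1}^d\rho(u_j)^{-B-\Ind{j\in v}}
  \qquad(v\subseteq1{:}d,\ \bfu\in(0,1)^d).
\end{align}
\end{conditionA}

\begin{theorem}[From growth to error]\label{thm: growth}
If $h$ satisfies Condition~\ref{cond: growth}, then RQMC points give
$\|\hat\mu_n-\mu\|_p=O(n^{-1+\ep})$ for all $1\leq p<\infty$ and $\ep>0$.
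\end{theorem}

\begin{proof}
Since $\|\cdot\|_p$ increases with $p$, we may assume $1/p<\ep$. We
use~\eqref{equ: growth} with $B=1/(2p)$.

First consider a single box $R$. Property (P1) gives $\E|\Delta(R)|\leq2|R|$, so
(P2) gives $\E|\Delta(R)|^p\leq 2|R|\,D_n^{p-1}$. Hence
\begin{align}\label{equ: box}
  \|\Delta(R)\|_p\leq 2D_n^{1-1/p}\,|R|^{2B}.
\end{align}

Next we express $h$ in terms of boxes. Let $I_s=[0,s)$ for $s<\frac12$ and
$I_s=[s,1)$ for $s\geq\frac12$, so that $I_s$ has length $\rho(s)$. Apart from
endpoints, $u\in I_s$ means that $s$ lies between $\frac12$ and $u$. Thus, for a
differentiable $\phi$ on $(0,1)$ with locally bounded derivative, the fundamental
theorem of calculus reads
\begin{align*}
  \phi(u)=\phi(\tfrac12)+\int_0^1\sgn(s-\tfrac12)\,\phi'(s)\,\Ind{u\in I_s}\rd s.
\end{align*}
Applying this to each variable of $h$ in turn yields
\begin{align}\label{equ: expansion}
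  h(\bfu)=h(\tfrac12,\ldots,\tfrac12)+\sum_{v\neq\emptyset}\int_{(0,1)^v}
  a_v(\bfs)\,\Ind{\bfu\in R_v(\bfs)}\rd\bfs.
\end{align}
Here $R_v(\bfs)$ is the box with sides $I_{s_j}$ for $j\in v$ and $[0,1)$ for
$j\notin v$. The coefficient $a_v(\bfs)$ is $\prod_{j\in v}\sgn(s_j-\frac12)$
times the value of $\partial^vh$ at the point with coordinates $s_j$ for $j\in v$
and $\frac12$ for $j\notin v$. Since $|R_v(\bfs)|=\prod_{j\in v}\rho(s_j)$, the
bound~\eqref{equ: growth} gives
\begin{align}\label{equ: coefficient}
  |a_v(\bfs)|\leq2^dC\,|R_v(\bfs)|^{-1-B}.
\end{align}

As $B<1$, we have $\int|a_v(\bfs)|\,|R_v(\bfs)|\rd\bfs<\infty$. By Fubini's
theorem, $h$ is integrable and~\eqref{equ: expansion} may be integrated in $\bfu$
under the integral sign. Subtracting the result from the average
of~\eqref{equ: expansion} over the points, we get
\begin{align}\label{equ: error}
  \hat\mu_n-\mu=\sum_{v\neq\emptyset}\int_{(0,1)^v}
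  a_v(\bfs)\,\Delta(R_v(\bfs))\rd\bfs.
\end{align}
Minkowski's integral inequality, with~\eqref{equ: box}
and~\eqref{equ: coefficient}, now gives
\begin{align*}
  \|\hat\mu_n-\mu\|_p\leq2^{d+1}C\,D_n^{1-1/p}
  \sum_{v\neq\emptyset}\Big(\int_0^1\rho(s)^{-1+B}\rd s\Big)^{|v|}.
\end{align*}
The integral is finite because $B>0$, and $D_n^{1-1/p}=O(n^{-1+\ep})$ because
$1/p<\ep$.
\end{proof}

\begin{rmk}[Origin of the ingredients]
Expansion~\eqref{equ: expansion} is classical. It underlies the low-variation
extension that Owen~\cite{owen06} attributes to Sobol'.
Identity~\eqref{equ: error} is the Hlawka--Zaremba identity~\cite{hlawka,zaremba}
anchored at the center of the cube, as in Hickernell's centered
discrepancy~\cite{hickernell}. Anchored representations are also used for
unbounded integrands in the theory of randomly shifted lattice rules~\cite{kuo}.
Owen and Rudolf~\cite{owenrudolf} use the $L^1$ bound that follows from (P1) as an
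endpoint for interpolation. The step that shortens the proof here is to
interpolate for each box separately, inside the integral~\eqref{equ: error}.
\end{rmk}

\subsection{Sufficient conditions on transformations}
\label{sec: conditions}

Growth on the real line is measured against the weight
\begin{align*}
  w(z)=\frac{1}{\min(F(z),1-F(z))}\geq2.
\end{align*}

\begin{conditionC}[Base transformation]\label{cond: base}
The function $G=F^{-1}$ is an increasing differentiable bijection from $(0,1)$ to
$\R$, and $F(z)+F(-z)=1$. For every $B>0$ there is a constant $C$ with
$|G'(u)|\leq C\rho(u)^{-1-B}$ on $(0,1)$.
\end{conditionC}

\begin{conditionC}[Elementwise transformations]\label{cond: T}
Each $T=T^k_i$ is $d$ times differentiable. For every $B>0$ there is a constant
$C$ with
\begin{align}\label{equ: T derivative}
  |T^{(r)}(z)|\leq C\,w(z)^B\qquad(0\leq r\leq d,\ z\in\R).
\end{align}
In addition, for some $B_1,C_1>0$,
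\begin{align}\label{equ: T tail}
  w(T(z))\leq C_1w(z)^{B_1}\qquad(z\in\R).
\end{align}
\end{conditionC}

Because $w\geq1$, one pair $B_1,C_1$ serves all of the finitely many $T^k_i$.

\begin{conditionC}[The function $f$]\label{cond: f}
The function $f$ is $d$ times differentiable. For every $B>0$ there is a constant
$C$ with $|\partial^{\blambda}f(\bfx)|\leq C\prod_{j=1}^dw(x_j)^B$ for all
$\bfx\in\R^d$ and all multi-indices $\blambda$ of order $|\blambda|\leq d$.
\end{conditionC}

\begin{rmk}[Comparison with the original hypotheses]
The hypotheses of~\cite[Section~4.2]{liu} imply these three conditions. There $T$
is a diffeomorphism, and~\eqref{equ: T tail} is written with $T^{-1}(z)$ in place
of $z$. The differentiability of $f$ is implicit there in the use of the chain
rule. The exponent in the bound on $G'$ is printed as $-1+B$. That would force $G$
to be bounded, and the accompanying text and examples show that $-1-B$ is meant.
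Condition~\ref{cond: base} follows from either reading. We do not use the further
assumptions of~\cite{liu}, namely concavity of $\log F$, a bound on $|G|$,
triangularity of $L^k$, and invertibility of the layers.
\end{rmk}

\subsection{Error rate of the transport QMC estimator}
\label{sec: rate}

Put $W(\bfx)=\max_jw(x_j)$. Call $g:\R^d\to\R$ \emph{slow} if $g/W^B$ is bounded
for every $B>0$. Let $\calS_r$ be the set of $r$ times differentiable functions
whose partial derivatives of orders $0,\ldots,r$ are all slow. Sums and products
of slow functions are slow; for a product, use $B/2$ for each factor. By the
product rule, each $\calS_r$ is therefore closed under sums and products.

\begin{lemma}[Layers preserve slow growth]\label{lem: layer}
Assume Conditions~\ref{cond: base} and~\ref{cond: T}, and let
$\sigma(\bfx)=T(L\bfx)$ be one of the layers $\tau^k$. If $0\leq r\leq d$ and
$g\in\calS_r$, then $g\circ\sigma\in\calS_r$.
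\end{lemma}

\begin{proof}
Let $\bfy=L\bfx$. By~\eqref{equ: rows}, $|y_i|\leq\max_j|x_j|$. By the symmetry of
$F$, the weight $w(z)=1/F(-|z|)$ is an increasing function of $|z|$, so
$w(y_i)\leq W(\bfx)$. Hence~\eqref{equ: T tail} gives
\begin{align}\label{equ: W}
  W(\sigma(\bfx))\leq C_1W(\bfx)^{B_1},
\end{align}
and~\eqref{equ: T derivative} shows that
$\partial^{\blambda}\sigma_i(\bfx)=T_i^{(|\blambda|)}(y_i)\prod_jL_{ij}^{\lambda_j}$
is slow for $|\blambda|\leq d$. That is, $\sigma_i\in\calS_d$.

We now induct on $r$, as in the textbook proof that a composition of $C^r$ maps is
$C^r$. If $g$ is slow, then~\eqref{equ: W} shows that $(g\circ\sigma)/W^{B_1B}$ is
bounded for every $B>0$, so $g\circ\sigma$ is slow. This settles $r=0$. For
$r\geq1$ and $g\in\calS_r$, the chain rule gives
\begin{align*}
  \partial_j(g\circ\sigma)=\sum_{i=1}^d\big((\partial_ig)\circ\sigma\big)\,
  \partial_j\sigma_i.
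\end{align*}
In each term, the first factor lies in $\calS_{r-1}$ by induction, and the second
because $\sigma_i\in\calS_d$. So $g\circ\sigma$ is slow and differentiable with all
first partial derivatives in $\calS_{r-1}$, which means $g\circ\sigma\in\calS_r$.
\end{proof}

The main theorem of~\cite{liu} is contained in the following statement, by taking
scrambled nets and $p=2$.

\begin{theorem}[Main theorem]\label{thm: main}
Let $\tau$ be given by~\eqref{equ: tau} and~\eqref{equ: rows}, and assume
Conditions~\ref{cond: base}, \ref{cond: T} and~\ref{cond: f}. Then $h=f\circ\tau$
satisfies Condition~\ref{cond: growth}. For any RQMC points,
$\|\hat\mu_n-\mu\|_p=O(n^{-1+\ep})$ for all $1\leq p<\infty$ and $\ep>0$. In
particular, the scrambled net estimator has RMSE $O(n^{-1+\ep})$.
\end{theorem}

\begin{proof}
Since $\prod_jw(x_j)\leq W(\bfx)^d$, Condition~\ref{cond: f} gives $f\in\calS_d$.
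Applying Lemma~\ref{lem: layer} to $\tau^K,\ldots,\tau^1$, in that order, shows
that $g=f\circ\tau^K\circ\cdots\circ\tau^1\in\calS_d$. Now $h=g\circ G$ and $G$
acts on each coordinate separately, so
\begin{align*}
  \partial^vh(\bfu)=(\partial^vg)(G(\bfu))\prod_{j\in v}G'(u_j).
\end{align*}
Fix $B>0$. The function $\partial^vg$ is slow, and
$W(G(\bfu))=\max_j\rho(u_j)^{-1}\leq\prod_j\rho(u_j)^{-1}$. Hence the first factor
is bounded in absolute value by a constant times $\prod_{j=1}^d\rho(u_j)^{-B}$. By
Condition~\ref{cond: base}, the remaining product is bounded by a constant times
$\prod_{j\in v}\rho(u_j)^{-1-B}$. This gives~\eqref{equ: growth} with $2B$ in place
of $B$. As $B$ was arbitrary, Condition~\ref{cond: growth} holds, and
Theorem~\ref{thm: growth} gives the rate.
\end{proof}

For the Gaussian base transformation, the final passage from $g$ to $g\circ G$ is
the computation in~\cite[Theorem~3.3]{hzw}.

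\section{Practical considerations}
\label{sec: practical}

\paragraph{Parametrization.}
In an implementation the layers carry shifts and unnormalized rows.
Meeting~\eqref{equ: rows} then replaces an elementwise map $T$ by
$z\mapsto T(az+c)$ with $a>0$. For the Gaussian and logistic choices of $F$
proposed in~\cite{liu}, this preserves Condition~\ref{cond: T}. Indeed, $\log w(z)$
lies between two positive multiples of $1+z^2$ in the first case and of $1+|z|$ in
the second. So $w(az+c)\leq w(z)^A$ for some $A$, and
both~\eqref{equ: T derivative} and~\eqref{equ: T tail} carry over.

\paragraph{Choice of points.}
Only (P1) and (P2) enter the proof. Theorem~\ref{thm: main} therefore applies
equally to cheaper randomizations that preserve the net property and make each
point uniform, such as a random digital shift.

\paragraph{Inexact transport.}
As in the original theorem, $\mu$ is the mean of $f$ under the distribution of
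$\tau(\bfu)$. If that distribution only approximates the target, the bias is a
separate source of error. Theorem~\ref{thm: main} covers the importance-weighted
correction when the product of $f$ and the density ratio satisfies
Condition~\ref{cond: f}.

\end{document}
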